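# The Average Effective Resistance of Dense and Sparse Graphs Sampled from Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the average effective resistance of a large graph on $N$ vertices sampled from a graphon, with edge probabilities scaled by a density $\rho$. For every graphon, and whenever $N\rho\to\infty$, we prove that $\rho$ times the sum of the reciprocals of the nonzero Laplacian eigenvalues converges in probability to $\int_{\{d>0\}}1/d$, where $d$ is the degree function. For connected graphons, this gives the average effective resistance of the largest component, even below the connectivity threshold. If moreover $d$ is bounded away from zero and $N\rho$ exceeds a suitable multiple of $\log N$, we give an explicit bound of order $N^{-1/2}+(N\rho)^{-1}$ on the relative error. Limit laws, valid when $N\rho/\log N\to\infty$, show that neither order can be improved. The previous bound for graphons was of order $(\log N/N)^{1/4}$, for dense samples from piecewise Lipschitz graphons bounded away from zero.

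## 1 Introduction

Large networks are seldom known edge by edge, so it is useful to predict their properties from a statistical model. Graphons [1] provide such a model: every vertex receives a random label in $[0,1]$, and a symmetric function $W$ of two labels gives the probability of an edge. Multiplying $W$ by a density $\rho$ that decreases with the number $N$ of vertices produces sparse networks.

One property of interest is the average effective resistance $R_N^{\rm ave}$, a normalization of the Kirchhoff index. It governs commute times of random walks and the accuracy of estimation from relative measurements. Since it involves the reciprocals of the Laplacian eigenvalues, a few poorly connected vertices can change it substantially. Its limit therefore cannot be read off the limiting distribution of the eigenvalues.

Vizuete, Garin and Frasca [2, Theorem 2] proved that $NR_N^{\rm ave}$ is close to $\int_0^1 1/d$, where $d$ is the degree function of $W$. They assume that $\rho=1$ and that $W$ is piecewise Lipschitz and bounded away from zero. Their relative error is $O((\log N/N)^{1/4})$, or $O(N^{-1/4})$ for Lipschitz graphons. Their simulations suggested that the latter rate is tight, and they left sparse graphs open. Their later note [3] improves the constants of this theorem, but keeps its rates and its assumptions on $W$.

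Other work approaches the question from two sides. Lovász [4] and von Luxburg, Radl and Hein [5] approximate resistances by inverse degrees in graphs with a large minimum degree and a spectral gap. In the setting of [2], these estimates and Hoeffding's inequality can be combined into a rate $(\log N/N)^{1/2}$. For Erdős–Rényi graphs with edge probability $p$, Boumal and Cheng [6] found the second-order term of the mean and a concentration bound when $Np\gg\log^6N$. Sylvester [8], refining the flow method of Jonasson [7], obtained the leading term for $\log N+\log\log\log N\le Np\le N^{1/10}$.

The aim of this paper is to find how generally the degree approximation holds and how large its error is. We prove three results.

- Theorem 1 gives convergence for every measurable graphon when $N\rho\to\infty$, provided that zero eigenvalues are discarded. The condition on $\rho$ cannot be weakened.
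- Theorem 2 gives an explicit error bound of order $N^{-1/2}+(N\rho)^{-1}$. It applies to connected graphons with $d$ bounded away from zero, when $N\rho$ is at least a suitable multiple of $\log N$. The graphon may be discontinuous and may vanish on large sets.
- Theorem 3 gives limit laws for the same graphons when $N\rho/\log N\to\infty$. For $\rho=1$, the exact rate is $N^{-1/2}$ if $d$ is not constant and $N^{-1}$ if it is. A similar dichotomy is known for subgraph counts [9], [10].

Section 2 collects definitions and preliminary lemmas. Section 3 proves the three theorems. Section 4 works out examples, and Section 5 lists remaining questions.

## 2 Graphs and Graphons

This section fixes the notation and proves two lemmas that are used throughout.

### 2.1 Graphons: basic notations

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its integral operator, degree function and Laplacian operator are

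$$(T_Wf)(x)=\int_0^1W(x,y)f(y)\,dy,\qquad d=T_W1,\qquad \mathcal L_Wf=d\,f-T_Wf .$$

We write $\eta_W$ and $\delta_W$ for the essential infima of $W$ and $d$, and we set

$$J_W:=\int_{\{d>0\}}\frac{dx}{d(x)}\in[0,\infty].$$

A measurable set $\Omega\subseteq[0,1]$ is *isolated* if $W=0$ a.e. on $\Omega\times\Omega^c$. The graphon is *connected* if every isolated set has measure $0$ or $1$; see [11]. In this case $d>0$ a.e. and $J_W\ge1$. Moreover, for every nonconstant $f\in L^2[0,1]$,

$$\langle f,\mathcal L_Wf\rangle=\frac12\iint W(x,y)(f(x)-f(y))^2\,dx\,dy>0, \tag{1}$$

because otherwise all the sets $\{f>a\}$ would be isolated.

### 2.2 Sampled graphs

Let $X=(X_1,\dots,X_N)$ be independent and uniform on $[0,1]$. Put $W_{ij}=W(X_i,X_j)$ for $i\ne j$, and $W_{ii}=0$. Given $X$ and a *density* $\rho\in(0,1]$, the graph $G_N$ contains each edge $ij$ independently with probability $\rho W_{ij}$. For $\rho=1$ this is the model of [2], up to relabeling the vertices.

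We denote by $A$, $D=\operatorname{diag}(d_i)$ and $L=D-A$ the adjacency, degree and Laplacian matrices, and by $\lambda_1\le\dots\le\lambda_N$ the eigenvalues of $L$. The number of edges between disjoint vertex sets is $e(S,T)$. We also use

$$n=(N-1)\rho,\qquad x_i=d(X_i),\qquad \delta_i=d_i/n,\qquad \Delta_i=\delta_i-x_i .$$

Limits are taken for fixed $W$, along any sequence of pairs $(N,\rho)$ with $n\to\infty$. For random variables, $\to$ denotes convergence in probability and $\Rightarrow$ convergence in distribution. "W.h.p." means with probability tending to one.

Given $X_i$, the degree $d_i$ is binomial with parameters $N-1$ and $\rho x_i$. Hence $\mathbb E\Delta_i^2\le1/n$, and every bounded Lipschitz function $f$ satisfies

$$\frac1N\sum_i f(\delta_i)\to\int_0^1f(d(x))\,dx. \tag{2}$$

We recall two standard inequalities [12]. If $Y$ is a sum of independent $[0,1]$-valued variables and $\mathbb EY=m$, the Chernoff bounds state that

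$$\Pr[Y\le m/2]\le e^{-m/8},\qquad \Pr[|Y-m|\ge sm]\le2e^{-s^2m/3}\quad(0<s\le1).$$

Bernstein's inequality concerns independent centered variables bounded in modulus by $\gamma$, with total variance at most $v$. With probability at least $1-2e^{-t}$, their sum has modulus at most $\sqrt{2vt}+\gamma t/3$.

### 2.3 Effective resistance and degrees

For a simple graph $G$ on $N$ vertices, with unit resistances on its edges, let

$$R^{\rm ave}(G)=\frac1{2N^2}\sum_{i,j}R_{\rm eff}(i,j),\qquad K(G)=\operatorname{tr}L^+=\sum_{\lambda_i>0}\frac1{\lambda_i},$$

where $L^+$ is the pseudoinverse. We write $R_N^{\rm ave}=R^{\rm ave}(G_N)$. If $G$ is connected, then $NR^{\rm ave}(G)=K(G)$. Otherwise $R^{\rm ave}(G)=\infty$, while $K$ is additive over components.

Suppose from now on in this subsection that $G$ is connected and $N\ge2$. The *energy* of a flow is the sum of its squares over the edges. By Thomson's principle [13], the least energy of a unit flow from a vertex $v$ to a probability vector $\pi$ is $\mathcal R(v,\pi)=(\mathbf e_v-\pi)^TL^+(\mathbf e_v-\pi)$. Since $L^+\mathbf 1=0$,

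$$\sum_v\mathcal R(v,\pi)=K(G)+N\pi^TL^+\pi\ge K(G). \tag{3}$$

Let $M=D^{-1/2}AD^{-1/2}$ and $V=\sum_id_i$. The largest eigenvalue of $M$ is $1$, with unit eigenvector $u=V^{-1/2}D^{1/2}\mathbf 1$. Define

$$M_0=M-uu^T,\qquad Z=(I-M_0)^{-1},\qquad g=1/\|Z\|,\qquad z=D^{-1/2}\mathbf 1 .$$

Thus $g$ is the minimum of $1$ and the spectral gap of $I-M$. Cheeger's inequality [14] gives

$$g\ge\frac{\phi^2}2\quad\text{if}\quad e(S,S^c)\ge\phi\sum_{i\in S}d_i\ \text{ whenever }|S|\le N/2. \tag{4}$$

The next lemma is an averaged form of the estimates in [4], [5].

**Lemma 1.** *For a connected simple graph with $N\ge 2$ vertices,*

$$K(G)=\sum_i\frac1{d_i}+\sum_{i,j}\frac{A_{ij}}{d_i^2d_j}+\operatorname{tr}(D^{-1}M_0^3Z)-\frac{2N}V-\frac{z^TZz}N. \tag{5}$$

*Moreover,*

$$\Big|K(G)-\sum_i\frac1{d_i}\Big|\le\frac2g\sum_i\frac1{d_i^2},\qquad \|L^+\|\le\frac1{g\min_id_i}. \tag{6}$$

*Proof.* Let $\Gamma=D^{-1/2}ZD^{-1/2}$ and $\Pi=I-\mathbf 1\mathbf 1^T/N$. Since $(I-M)Z=I-uu^T$, we have $L\Gamma=I-D\mathbf 1\mathbf 1^T/V$. Hence $L\Gamma\Pi=\Pi$ and $L^+=\Pi\Gamma\Pi$, which gives the bound on $\|L^+\|$. Taking traces, and using $Z=I+M_0+M_0^2Z$ and $M_{ii}=0$, we obtain

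$$K(G)=\sum_i\frac1{d_i}+\operatorname{tr}(D^{-1}M_0^2Z)-\frac NV-\frac{z^TZz}N.$$

Substituting $M_0^2Z=M^2-uu^T+M_0^3Z$ gives (5).

Since $0\preceq M_0^2Z\preceq M^2/g$, the inequality of arithmetic and geometric means yields

$$0\le\operatorname{tr}(D^{-1}M_0^2Z)\le\frac1g\sum_{i,j}\frac{A_{ij}}{d_i^2d_j}\le\frac1g\sum_{i,j}A_{ij}\frac{2d_i^{-3}+d_j^{-3}}3=\frac1g\sum_i\frac1{d_i^2}.$$

Finally, $N/V\le\|z\|^2/N\le\sum_id_i^{-2}$. So each of the two negative terms has modulus at most $g^{-1}\sum_id_i^{-2}$. ∎

### 2.4 Graphs sampled from connected graphons

Write $\bar e(S)=\sum_{i\in S,\,j\notin S}W_{ij}$. It is known that connected graphons have no small balanced cuts [15]. We prove the sampled version that we need.

**Lemma 2.** *Let $W$ be connected and $0<\varepsilon\le1/3$. There is $c>0$ such that, for large $N$, with probability at least $1-e^{-cN}$,*

$$\bar e(S)\ge cN^2\quad\text{whenever}\quad\varepsilon N\le|S|\le(1-\varepsilon)N.$$

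*If $n\to\infty$, then w.h.p. all these sets satisfy $e(S,S^c)>cnN/2$.*

*Proof.* Let $\mathcal F$ be the set of functions $0\le f\le1$ with $\varepsilon/2\le\int f\le1-\varepsilon/2$. It is weakly compact in $L^2$. Since $T_W$ is compact, $\langle f,T_W(1-f)\rangle$ attains a minimum $c_0$ on $\mathcal F$.

If $c_0=0$, then $W=0$ a.e. on $\{f>0\}\times\{f<1\}$ for a minimizer $f$. The union of $\{f=1\}$ with half of $\{0<f<1\}$ is then an isolated set of measure in $(0,1)$. This is impossible, so $c_0>0$.

Choose a step graphon $W'$ on $m$ equal intervals with $\|W-W'\|_1\le c_0/8$, and let $N_k$ count the labels in the $k$th interval. Changing one label changes each left-hand side below by at most $2/N$. By McDiarmid's inequality [12], outside an event of probability exponentially small in $N$,

$$\frac1{N^2}\sum_{i\ne j}|W-W'|(X_i,X_j)\le\frac{c_0}4,\qquad\sum_k\Big|\frac{N_k}N-\frac1m\Big|\le\min\Big\{\frac\varepsilon2,\frac{c_0}{16}\Big\}.$$

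Given $S$, let $f$ equal, on each interval, the fraction of its labels that belong to vertices of $S$ (zero if there are none). Then $f\in\mathcal F$, and

$$\frac{\bar e(S)}{N^2}\ge\langle f,T_{W'}(1-f)\rangle-\frac{c_0}8-\frac{c_0}4\ge\frac{c_0}2.$$

This proves the first claim. The second follows from the Chernoff bound and a union bound, since $2^Ne^{-cnN/8}\to0$. ∎

**Definition 1 (Expansion constant).** A number $\kappa\in(0,\delta_W]$ is an *expansion constant* of $W$ if, for every $N\ge1/\kappa$, with probability at least $1-e^{-\kappa N}$,

$$\bar e(S)\ge\kappa|S|N/2\quad\text{whenever}\quad|S|\le N/2. \tag{7}$$

If $\eta_W>0$, one can take $\kappa=\eta_W$. More generally, every connected graphon with $\delta_W>0$ has an expansion constant. Indeed, by the Chernoff bound, all the sums $\sum_jW_{ij}$ are at least $\delta_WN/3$, except with exponentially small probability. Then $\bar e(S)\ge\delta_W|S|N/6$ for $|S|\le\delta_WN/6$. Lemma 2 covers the larger sets, so any sufficiently small $\kappa$ works.

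## 3 Main results on average effective resistance

We first prove convergence (Section 3.1), then bound the error (Section 3.2), and finally identify its limit laws (Section 3.3).

### 3.1 Convergence for arbitrary graphons

**Theorem 1.** *Let $W$ be any graphon and let $N\rho\to\infty$. Then*

$$\rho\sum_{\lambda_i>0}\frac1{\lambda_i}\to J_W,$$

*whether $J_W$ is finite or infinite. If $W$ is connected, the largest component $G_N^*$ has $N-o_P(N)$ vertices, and*

$$N\rho\,R^{\rm ave}(G_N^*)\to\int_0^1\frac{dx}{d(x)}.$$

*If $W$ is connected and $\rho=1$, the same limit holds for $NR_N^{\rm ave}$.*

Lemma 1 cannot be applied directly, because $G_N$ may contain small components and long pendant paths. We apply it to a large core instead (Proposition 1), and then attach the remaining vertices one at a time (Proposition 2). The order of attachment is given by the weights

$$a_v:=1+\sum_wW_{vw}.$$

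**Lemma 3.** *Let $W$ be connected, $J_W<\infty$ and $n\to\infty$. Then:*

*(a) $\sum_v1/a_v\to J_W$;*

*(b) for every $\zeta>0$ there is $\varepsilon>0$ such that, w.h.p., $\sum_{v\in S}1/a_v\le\zeta$ for all $S$ with $|S|\le\varepsilon N$;*

*(c) $\rho\sum_ve^{-s\rho a_v}\to0$ for every $s>0$.*

*Proof.* For $y,b\in[0,1]$, convexity gives $y^b\le1-b+by$. Therefore

$$\mathbb E\Big[\frac N{a_1}\,\Big|\,X_1\Big]=N\int_0^1\mathbb E[y^{a_1-1}\mid X_1]\,dy\le N\int_0^1(1-x_1+x_1y)^{N-1}dy\le\frac1{x_1}.$$

Also, $N/a_1\to1/x_1$ almost surely. By the lemmas of Fatou and Scheffé, this convergence holds in $L^1$. Hence $\sum_v|1/a_v-1/(Nx_v)|\to0$, and the law of large numbers gives (a).

For any $b>0$, uniformly over $|S|\le\varepsilon N$, it follows that

$$\sum_{v\in S}\frac1{a_v}\le\varepsilon b+\int_0^1(1/d-b)_++o_P(1).$$

Choosing $b$ large and then $\varepsilon$ small gives (b).

The expectation of the sum in (c) is $\mathbb E[(N/a_1)\cdot\rho a_1e^{-s\rho a_1}]$. The first factor is uniformly integrable. The second is bounded and tends to zero, because $\rho a_1\to\infty$. ∎

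Deleting a poorly expanding set to obtain an expander is a standard device; see, for instance, [16]. Here we must also control the inverse degrees that remain.

**Proposition 1.** *Let $W$ be connected, $J_W<\infty$, $n\to\infty$ and $0<\varepsilon\le1$. W.h.p. there is a set $C$ with $|C|\ge(1-\varepsilon)N$ such that $G_N[C]$ is connected, its Laplacian satisfies $\|L_C^+\|\le1/4$, and*

$$\rho K(G_N[C])\le J_W+\varepsilon.$$

*Proof.* By dominated convergence, there is $\alpha\in(0,1]$ with $\int\min\{1,\alpha/d\}/d\le\varepsilon/4$. Put $\varepsilon'=\varepsilon\alpha^2/8$. By Lemma 2, there is $c\in(0,1]$ such that w.h.p. $e(S,S^c)>cnN$ whenever $\varepsilon'N\le|S|\le(1-\varepsilon')N$.

Let $S$ minimize $e(S,S^c)-cn|S|$ among the sets with $|S|\le(1-\varepsilon')N$, and let $C=S^c$. Comparison with the empty set gives $e(S,C)\le cn|S|$, so $|S|<\varepsilon'N$. If $T\subset C$ and $|T|\le|C|/2$, then $|S\cup T|\le(1-\varepsilon')N$. Comparison with $S\cup T$ gives

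$$e(T,C\setminus T)\ge e(T,S)+cn|T|. \tag{8}$$

In particular, $G_N[C]$ is connected and its degrees $d_v^C$ are at least $cn$.

Let $\Lambda=\lceil3n\rceil$. A given set of $k$ vertices spans at least $\Lambda k$ edges with probability at most

$$\Big(\frac{e(k-1)\rho}{2\Lambda}\Big)^{\Lambda k}\le\Big(\frac k{2N}\Big)^{\Lambda k}.$$

There are at most $(eN/k)^k$ sets of size $k$, and $\sum_{k\ge1}(e2^{-\Lambda})^k\to0$. Thus w.h.p. every set $T$ spans at most $4n|T|$ edges. For the sets in (8), this gives

$$\sum_{v\in T}d_v^C\le(1+8/c)\,e(T,C\setminus T).$$

By (4), the graph $G_N[C]$ has $g\ge c^2/162$. By (6),

$$\|L_C^+\|=O(1/n),\qquad K(G_N[C])\le(1+O(1/n))\sum_{v\in C}\frac1{d_v^C}.$$

For $v\in C$, let $s_v=e(\{v\},S)/n$. Then $d_v^C=n(\delta_v-s_v)$ and $\sum_{v\in C}s_v\le\varepsilon'N$. Taking $T=\{v\}$ in (8) shows that $\delta_v\ge c$ and $\delta_v-s_v\ge\delta_v/2$. Considering the cases $\delta_v\le\alpha$ and $\delta_v>\alpha$ separately, we get

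$$\frac1{\delta_v-s_v}\le F(\delta_v)+\frac{2s_v}{\alpha^2},\qquad F(x):=\frac{1+\min\{1,\alpha/x\}}{\max\{x,c\}}.$$

The function $F$ is bounded and Lipschitz on $[0,\infty)$. Hence (2) gives

$$\rho\sum_{v\in C}\frac1{d_v^C}\le\int_0^1F(d)+\frac{2\varepsilon'}{\alpha^2}+o_P(1)\le J_W+\frac\varepsilon2+o_P(1).\qquad∎$$

The next proof uses the classical two-round exposure of the edges and, as in [7], [8], bounds resistances by explicit flows.

**Proposition 2.** *Let $W$ be connected, $J_W<\infty$ and $n\to\infty$. Then $\rho K(G_N)\le J_W+o_P(1)$. If $\rho=1$, then $G_N$ is connected w.h.p.*

The last assertion also follows from the connectivity criterion of [17].

*Proof.* Write $J=J_W\ge1$. Fix $\theta\in(0,1/2]$ and $0<\beta<\theta/(130J)$.

*Step 1: two rounds of edges.* Write $G_N=G'\cup G''$, where the two graphs are independent given $X$. The graph $G'$ is sampled at density $(1-\theta)\rho$, and $G''$ has independent edges with probabilities

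$$\frac{\theta\rho W_{vw}}{1-(1-\theta)\rho W_{vw}}\in[\theta\rho W_{vw},\,\rho].$$

Apply Proposition 1 to $G'$, with $\varepsilon\le\theta$ small enough for Lemma 3(b) with $\zeta=\theta\beta^2$. W.h.p. we obtain a connected core $G'[C]$, chosen as a function of $G'$, with complement $S$, such that

$$\rho K(G'[C])\le\frac{J+\theta}{1-\theta}\le2J+1,\qquad\|L_C^+\|\le\frac14,\qquad\sum_{v\in S}\frac1{a_v}\le\theta\beta^2. \tag{9}$$

On this event, which is determined by $(X,G')$, we run the following procedure.

*Step 2: attaching the vertices.* Let $\pi$ be the uniform distribution on $C$. We maintain a set of *good* vertices. Each good vertex $w$ has a number $r_w\le1$ and a unit flow to $\pi$ of energy at most $r_w$. This flow uses only edges between good vertices. Initially the good set is $C$, with $r_w=(L_C^+)_{ww}\le1/4$.

Process the vertices of $S$ in non-increasing order of $a_v$. When $v$ is reached, reveal its edges in $G''$ to the vertices that are currently good. Let $k$ be the number of neighbors found, and let $\bar r$ be the average of their values $r_w$, with $\bar r=0$ if $k=0$.

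- If $k\ge2$ and $\bar r\le1/2$, declare $v$ good and set $r_v=1/k+\bar r$.
- Otherwise, declare $v$ *bad* and set $r_v=1$.

In the first case, send $1/k$ along each of the $k$ new edges and continue with the average of the neighbors' flows. Those flows do not use the new edges, and energy is convex. So the resulting flow has energy at most $r_v$.

Let $\Phi=\rho\sum r_v$, summed over the processed vertices of $S$. We abort as soon as $\Phi>\beta$.

*Step 3: aborting is unlikely.* Condition on $X$, $G'$ and the history of the procedure when $v$ is reached. Every unprocessed vertex $w\in S$, including $v$, has $a_w\le a_v$. By (9), there are at most $\theta\beta^2a_v\le a_v/2$ of them. Since $\Phi\le\beta$, there are at most $1/\rho$ bad vertices. Therefore

$$\sum_{w\text{ good}}W_{vw}\ge\frac{a_v}2-\frac1\rho,\qquad\mathbb Ek\ge m_v-1,\qquad\text{where } m_v:=\frac{\theta\rho a_v}2.$$

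A sum $Y$ of independent Bernoulli variables satisfies $\mathbb Ey^Y\le e^{-(1-y)\mathbb EY}$ for $y\in[0,1]$. If $\mathbb EY\ge m_v-2$, integration over $y$ gives $\mathbb E(1+Y)^{-1}\le8/m_v$. We apply these facts to $k$, and to $k$ with the indicator of one edge removed. With the convention $0/0=0$, we obtain

$$\Pr[k\le1]\le2\,\mathbb E2^{-k}\le4e^{-m_v/2},\qquad\mathbb E\frac{\mathbb 1\{k\ge1\}}k\le\frac{16}{m_v},\qquad\mathbb E\frac{\mathbb 1\{vw\in G''\}}k\le\frac{8\rho}{m_v}$$

for every good $w$.

The neighbors in $C$ contribute at most $1/4$ to $\bar r$. The contribution of the other neighbors has mean at most $8\Phi/m_v\le8\beta/m_v$. By Markov's inequality,

$$\Pr[v\text{ is declared bad}]\le q_v:=4e^{-m_v/2}+\frac{32\beta}{m_v}. \tag{10}$$

Since $q_v\le19/m_v$, we also have

$$\mathbb Er_v\le\frac{16+8(2J+1+\beta)+19}{m_v}\le\frac{64J}{m_v}.$$

By (9), the final value of $\Phi$ has conditional mean at most $128J\beta^2$ given $(X,G')$. So the procedure aborts with probability at most $128J\beta$.

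*Step 4: bad vertices form small clusters.* A *cluster* is a component of the subgraph of $G_N$ induced by the bad vertices. If the procedure is not run, there are no bad vertices. The formula in (10) defines $q_v$ for all $N$ vertices as a function of $X$ alone. By Lemma 3(a) and (c), w.h.p.

$$\bar q:=\rho\sum_{v=1}^Nq_v\le\frac{65\beta J}\theta\le\frac12.$$

Fix distinct vertices $v_1,\dots,v_\ell$. Given $(X,G')$, successive conditioning in (10) shows that all are declared bad with probability at most $\prod_iq_{v_i}$. The procedure never reveals a pair of bad vertices, so such pairs keep their original law in $G''$. Consequently,

$$\Pr[v_1\cdots v_\ell\text{ is a path of bad vertices}\mid X,G']\le\Pr[v_1\cdots v_\ell\text{ is a path in }G_N\mid X,G']\prod_iq_{v_i}.$$

The average of the right-hand side over $G'$ is at most $\rho^{\ell-1}\prod_iq_{v_i}$. Every ordered pair of vertices in a cluster $B$ is joined by such a path, where $\ell=1$ is allowed. Hence, when $\bar q\le1/2$,

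$$\mathbb E\Big[\rho\sum_B|B|^2\,\Big|\,X\Big]\le\sum_{\ell\ge1}\bar q^{\,\ell}\le2\bar q.$$

Thus $\rho\sum_B|B|^2\le\theta$, except with probability at most $130\beta J/\theta^2+o(1)$.

*Step 5: conclusion.* Suppose that the procedure does not abort. All good vertices then lie in one component $H$ of $G_N$.

If a cluster $B$ lies in $H$, each of its vertices reaches a good vertex along at most $|B|$ edges, each having a bad endpoint. It therefore has a unit flow to $\pi$ of energy at most $|B|+1\le2|B|$. Any other cluster $B$ is a component of $G_N$, and $K(B)\le|B|^2$ because resistance is at most graph distance. Applying (3) to $H$, we obtain

$$\rho K(G_N)\le\rho K(G'[C])+\Phi+2\rho\sum_B|B|^2\le\frac{J+\theta}{1-\theta}+3\theta,$$

except with probability at most $128J\beta+130\beta J/\theta^2+o(1)$. Letting $\beta\to0$ and then $\theta\to0$ proves the first claim.

If $\rho=1$, a single bad vertex makes the procedure abort. Since $\beta$ is arbitrary, $G_N$ is connected w.h.p. ∎

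*Proof of Theorem 1.* We begin with the lower bound. The function $f_\varepsilon(y)=y/(y+\varepsilon)^2$ is bounded and Lipschitz on $[0,\infty)$, vanishes at zero, and is at most $1/y$. Let $d_{(i)}$ be the degrees in non-decreasing order. The Wielandt–Hoffman theorem [18], used as in [2], gives $\sum_i(\lambda_i-d_{(i)})^2\le\|A\|_F^2$. Since $\mathbb E\|A\|_F^2\le Nn$, it follows from (2) that

$$\rho K(G_N)\ge\frac1N\sum_if_\varepsilon(\lambda_i/n)\to\int_0^1f_\varepsilon(d(x))\,dx. \tag{11}$$

The last integral increases to $J_W$ as $\varepsilon\downarrow0$.

For the upper bound we may assume $0<J_W<\infty$, since $J_W=0$ means that $W=0$ a.e. If $\Omega\subseteq\{d>0\}$ is isolated and has positive measure, then $d\le|\Omega|$ a.e. on $\Omega$, so $\int_\Omega1/d\ge1$. A partition of $\{d>0\}$ into such sets therefore has at most $J_W$ parts. Take one with the largest number of parts.

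Identify each part $\Omega$, with its normalized measure, with $[0,1]$. The restriction of $W$ becomes a graphon $W_\Omega$, which is connected by maximality. Its degree function is $d/|\Omega|$, so $J_{W_\Omega}=\int_\Omega1/d$. Almost surely, both labels of every edge of $G_N$ lie in the same part. Given the number $N_\Omega$ of labels in $\Omega$, the corresponding subgraph is sampled from $W_\Omega$ at density $\rho$, and $N_\Omega\rho\to\infty$. Summing Proposition 2 over the parts proves the first claim.

Now let $W$ be connected. By Lemma 2, for each $\varepsilon\le1/3$, w.h.p. no union of components has size between $\varepsilon N$ and $(1-\varepsilon)N$. This forces a component of size greater than $(1-\varepsilon)N$. Restricting the sum in (11) to $G_N^*$ thus removes $o_P(N)$ bounded terms. Since also $K(G_N^*)\le K(G_N)$, we get $\rho K(G_N^*)\to J_W$, which gives the second claim.

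The last claim follows from Proposition 2 if $J_W<\infty$, and from $NR_N^{\rm ave}\ge K(G_N)$ if $J_W=\infty$. ∎

**Remark 1.** The first conclusion of Theorem 1 holds for all graphons only if $N\rho\to\infty$. Suppose that $N\rho\le c$ along a subsequence, with $c\ge1$, and take $W\equiv p$ with $0<p<1/(2c)$. Counting paths as in Step 4 gives

$$\mathbb E[\rho K(G_N)]\le\rho\sum_{\ell\ge1}N^\ell(\rho p)^{\ell-1}\le2c<J_W,$$

and Fatou's lemma excludes convergence to $J_W$.

### 3.2 Error bound

Let $W$ now be connected with $\delta_W>0$. The leading part of the error is described by the Laplacian operator of the graphon, through

$$\psi:=\mathcal L_W(d^{-2})=\frac1d-T_W(d^{-2}),\qquad\sigma_W:=\|\psi\|_2,\qquad\Psi_N:=\frac1N\sum_i\psi(X_i).$$

Note that $\int\psi=0$ and $|\psi|\le\delta_W^{-2}$. We denote the error by

$$\mathcal E_N:=N\rho R_N^{\rm ave}-\int_0^1\frac{dx}{d(x)}.$$

Since $J_W\ge1$, a bound on $|\mathcal E_N|$ also bounds the relative error.

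**Theorem 2.** *Let $W$ be connected with $\delta_W>0$, and let $\kappa$ be an expansion constant of $W$ (for instance $\kappa=\eta_W$, if $\eta_W>0$). Let $\nu\in(0,1)$ and $t=\log(10/\nu)$, and suppose that*

$$\kappa(N-1)\rho\ge16\log(25N/\nu). \tag{12}$$

*Then, with probability at least $1-\nu$, the graph $G_N$ is connected and*

$$|\mathcal E_N|\le\sigma_W\sqrt{\frac{2t}N}+\frac{23\,t+600\,\kappa^{-2}}{\delta_W^2\,(N-1)\rho}.$$

*Proof.* Write $\delta=\delta_W$ and $\varepsilon_0=Ne^{-\kappa n/16}\le\nu/25$. Condition (12) also gives $N\ge1/\kappa$ and $N-1\ge n>62$. Let $\mathcal G$ be the event that

$$|\Delta_i|\le x_i/2\ \text{ for all }i,\qquad e(S,S^c)\ge\kappa n|S|/4\ \text{ for all }|S|\le N/2.$$

The degree condition fails with probability at most $2Ne^{-\delta n/12}\le2\varepsilon_0$. Condition (7) fails with probability at most $\varepsilon_0$. Given (7), the cut condition fails with probability at most $\sum_{k\ge1}N^ke^{-\kappa nk/16}\le2\varepsilon_0$. Hence $\Pr[\mathcal G]\ge1-\nu/5$.

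On $\mathcal G$, the graph is connected, $\delta n/2\le d_i\le3n/2$, and (4) gives $g\ge\kappa^2/72$. By (6),

$$\Big|\rho K(G_N)-\frac1N\sum_i\frac1{\delta_i}\Big|\le\frac N{N-1}\cdot\frac{576}{\kappa^2\delta^2n}+\frac2{\delta(N-1)}\le\frac{600}{\kappa^2\delta^2n}. \tag{13}$$

Next we expand the inverse degrees, using Hoeffding's decomposition [19] of the kernel $h(x,y)=\frac12W(x,y)(d(x)^{-2}+d(y)^{-2})$. Set

$$h_1(x)=\int_0^1h(x,y)\,dy,\qquad h_2(x,y)=h(x,y)-h_1(x)-h_1(y)+J_W.$$

Then $2/d-2h_1=\psi$. The kernel $h_2$ has mean zero in each variable, and $|h_2|\le2\delta^{-2}$. Averaging the identity

$$\frac1{\delta_i}=\frac2{x_i}-\frac{\delta_i}{x_i^2}+\frac{\Delta_i^2}{x_i^2\delta_i}$$

over $i$ gives

$$\frac1N\sum_i\frac1{\delta_i}=J_W+\Psi_N-U_N-B_N+Q_N, \tag{14}$$

where

$$U_N=\binom N2^{-1}\sum_{i<j}h_2(X_i,X_j),\qquad B_N=\frac1{Nn}\sum_{i<j}(A_{ij}-\rho W_{ij})(x_i^{-2}+x_j^{-2}),\qquad Q_N=\frac1N\sum_i\frac{\Delta_i^2}{x_i^2\delta_i}.$$

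We bound the four random terms in turn.

For $\Psi_N$, Bernstein's inequality gives $|\Psi_N|\le\sigma_W\sqrt{2t/N}+t/(3\delta^2N)$, except with probability at most $2e^{-t}$.

For $U_N$, we use Rio's inequality [20]: martingale differences $Y_j$ satisfy $\|\sum_jY_j\|_q^2\le(q-1)\sum_j\|Y_j\|_q^2$ for $q\ge2$. Apply it with $q=t$ to the differences $\sum_{i<j}h_2(X_i,X_j)$, indexed by $j$. Then apply it to each of these sums, conditionally on $X_j$. This gives $\|U_N\|_t\le2t\delta^{-2}\binom N2^{-1/2}$. By Markov's inequality, $|U_N|\le e\|U_N\|_t\le8t/(\delta^2n)$, except with probability at most $e^{-t}$.

For $B_N$, condition on $X$. The summands are independent, centered and bounded by $\gamma=2/(\delta^2Nn)$. Their total variance is at most $\gamma^2Nn/2$. Thus $|B_N|\le\gamma(\sqrt{Nnt}+t/3)\le2t/(\delta^2n)$, except with probability at most $2e^{-t}$.

For $Q_N$, let $Y_i=n\Delta_i^2x_i^{-1}\mathbb 1\{|\Delta_i|\le x_i\}$, and let $\bar Y$ be the average of the $Y_i$. The Chernoff bound gives $\Pr[Y_i\ge y]\le2e^{-y/3}$, so $\mathbb Ee^{Y_i/6}\le3$. By convexity, $\mathbb Ee^{\bar Y/6}\le3$. Hence $\bar Y\le6t$, except with probability at most $3e^{-t}$. On $\mathcal G$, this implies $0\le Q_N\le2\bar Y/(\delta^2n)\le12t/(\delta^2n)$.

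The total probability of failure is at most $\nu/5+8e^{-t}=\nu$. Inserting the four bounds into (14) and using (13) proves the theorem. ∎

**Remark 2.** Take $\rho=1$ and a fixed $\nu$. The absolute error $|R_N^{\rm ave}-J_W/N|$ is then $O(N^{-3/2})$, compared with $O((\log N/N^5)^{1/4})$ in [2], [3]. Taking $\nu=N^{-2}$ and applying the Borel–Cantelli lemma, the relative error is almost surely $O((\log N/N)^{1/2})$. It is almost surely $O(\log N/N)$ if $d$ is constant.

### 3.3 Limit laws

**Theorem 3.** *Let $W$ be connected with $\delta_W>0$, and let $N\rho/\log N\to\infty$.*

*(a) If $\rho\sqrt N\to\infty$, then $\sqrt N\,\mathcal E_N\Rightarrow\mathcal N(0,\sigma_W^2)$. Moreover, $\sigma_W=0$ if and only if $d$ is a.e. constant.*

*(b) If $\rho\to0$, then*

$$\mathcal E_N=\Psi_N+\frac{b_W+o_P(1)}{N\rho},\qquad b_W:=\int_0^1\frac{dx}{d(x)^2}+\iint\frac{W(x,y)}{d(x)^2d(y)}\,dx\,dy>0.$$

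*(c) Suppose that $\rho=1$ and $d=p$ a.e. Let $\omega_1,\omega_2,\dots$ be the nonzero eigenvalues, with multiplicity, of the integral operator with kernel $W-p$. Let $s_W=\iint W(1-W)$. Then*

$$N\mathcal E_N\Rightarrow\frac{2-3p}{p^2}+\frac{\sqrt{2s_W}}{p^2}\,\xi_0+\frac1{p^3}\sum_{k\ge1}\Big[\frac{\omega_k^3}{p-\omega_k}-\omega_k(p-\omega_k)(\xi_k^2-1)\Big],$$

*where $\xi_0,\xi_1,\dots$ are independent standard normal variables.*

In (c), inequality (1) gives $\omega_k<p$. Since $\sum_k\omega_k^2<\infty$, the $\omega_k$ are bounded away from $p$ and the series converges in $L^2$.

*Proof.* The event $\mathcal G$ holds w.h.p., so we may assume that $\|Z\|\le72/\kappa^2$ and that all degrees are of order $n$. The Chernoff bound also gives $\max_i|\Delta_i|\to0$.

The proof of Theorem 2 shows that $\mathcal E_N=\Psi_N+O_P(1/n)$, so the central limit theorem gives the convergence in (a). By (1), $\mathcal L_W(d^{-2})=0$ exactly when $d$ is constant. This proves (a).

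For the other parts, we combine (5) and (14):

$$\begin{aligned}n(\mathcal E_N-\Psi_N)={}&n(Q_N-U_N-B_N)+n\rho\sum_{i,j}\frac{A_{ij}}{d_i^2d_j}+n\rho\operatorname{tr}(D^{-1}M_0^3Z)\\&+\rho\Big[\frac1N\sum_i\frac1{\delta_i}-\frac{2nN}V-\frac nNz^TZz\Big].\end{aligned} \tag{15}$$

The bracket is bounded on $\mathcal G$. Since $d_i=(1+o_P(1))nx_i$ uniformly in $i$, Chebyshev's inequality gives

$$n\rho\sum_{i,j}\frac{A_{ij}}{d_i^2d_j}\to\iint\frac{W(x,y)}{d(x)^2d(y)}\,dx\,dy. \tag{16}$$

Similarly, $nQ_N=(1+o_P(1))\frac nN\sum_i\Delta_i^2/x_i^3$. Split $\Delta_i=\Delta_i'+\Delta_i''$, where

$$\Delta_i'=\frac1n\sum_{j\ne i}(A_{ij}-\rho W_{ij}),\qquad\Delta_i''=\frac1{N-1}\sum_{j\ne i}(W_{ij}-x_i).$$

Given $X$, the variable $n(\Delta_i')^2$ has mean $\frac1{N-1}\sum_jW_{ij}(1-\rho W_{ij})$ and second moment at most $3+1/n$. Two such variables share only one edge indicator, and their conditional covariance is $n^{-2}\operatorname{Var}[(A_{ij}-\rho W_{ij})^2\mid X]\le n^{-2}$. By Chebyshev's inequality and the law of large numbers for U-statistics,

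$$\frac nN\sum_i\frac{(\Delta_i')^2}{x_i^3}=\iint\frac{W(x,y)(1-\rho W(x,y))}{d(x)^3}\,dx\,dy+o_P(1). \tag{17}$$

*Part (b).* We have $\mathbb E[n(\Delta_i'')^2]\le\rho\to0$. So (17) and the Cauchy–Schwarz inequality give $nQ_N\to\int d^{-2}$. Computing variances gives $nU_N=O_P(\rho)$ and $nB_N=O_P(\sqrt\rho)$.

It remains to treat the trace in (15). On $\mathcal G$ we have $\operatorname{tr}M^2\le N/\min_id_i=O(1/\rho)$. Counting closed walks gives $\mathbb E\operatorname{tr}A^4=O(n^4+Nn^2)$, so $\operatorname{tr}M^4=O_P(1+N/n^2)=o_P(1/\rho)$. Therefore

$$n\rho\,|\operatorname{tr}(D^{-1}M_0^3Z)|\le n\rho\,\|D^{-1}\|\,\|Z\|\,(\operatorname{tr}M^2\operatorname{tr}M^4)^{1/2}\to0.$$

Together with (15) and (16), this proves (b).

*Part (c).* Now $n=N-1$ and $\Psi_N=0$. Since $\|z-p^{-1/2}u\|\to0$ and $Zu=u$, we have $z^TZz\to1/p$. So the bracket in (15) tends to $-2/p$. The limit in (16) is $1/p^2$.

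For $\ell\ge3$, convergence of cycle densities [1] gives $N^{-\ell}\operatorname{tr}A^\ell\to\operatorname{tr}T_W^\ell=p^\ell+\sum_k\omega_k^\ell$. Since $M_{ij}=(1+o_P(1))A_{ij}/(Np)$ uniformly, we deduce

$$\operatorname{tr}M_0^\ell=\operatorname{tr}M^\ell-1\to\sum_k(\omega_k/p)^\ell.$$

On $\mathcal G$, the eigenvalues of $M_0$ and the numbers $\omega_k/p$ lie in a fixed compact subinterval of $(-\infty,1)$, and their sums of squares are bounded. Approximate $1/(1-y)$ uniformly by polynomials on this interval. Using also $\|nD^{-1}-I/p\|\to0$, we obtain

$$n\operatorname{tr}(D^{-1}M_0^3Z)\to\frac1{p^3}\sum_k\frac{\omega_k^3}{p-\omega_k}.$$

To treat $Q_N$, put $\widetilde W=W-p$ and $\widetilde W_2(y,y')=\int\widetilde W(x,y)\widetilde W(x,y')\,dx$. The kernel

$$\widetilde W(x,y)\widetilde W(x,y')-\widetilde W_2(y,y')$$

has mean zero in each of its three variables. Its sum over triples of distinct labels therefore has second moment $O(N^3)$. Expanding the squares gives

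$$\sum_i(\Delta_i'')^2=\|\widetilde W\|_2^2+\frac1N\sum_{i\ne j}\widetilde W_2(X_i,X_j)+o_P(1).$$

The cross term $\sum_i\Delta_i'\Delta_i''=\frac1n\sum_{i<j}(A_{ij}-W_{ij})(\Delta_i''+\Delta_j'')$ has second moment $O(1/N)$. By (17), $\sum_i(\Delta_i')^2\to s_W$. Finally, $s_W+\|\widetilde W\|_2^2=p-p^2$ and $h_2=\widetilde W/p^2$. Substituting into (15) yields

$$\begin{aligned}n\mathcal E_N={}&\frac{2-3p}{p^2}+\frac1{p^3}\sum_k\frac{\omega_k^3}{p-\omega_k}+\frac1{Np^3}\sum_{i\ne j}(\widetilde W_2-p\widetilde W)(X_i,X_j)\\&-\frac2{Np^2}\sum_{i<j}(A_{ij}-W_{ij})+o_P(1).\end{aligned}$$

We now use the limit theorem for degenerate U-statistics [19, Section 5.5.2]. If a bounded symmetric kernel $F$ has mean zero in each variable and eigenvalues $\mu_k$, then $N^{-1}\sum_{i\ne j}F(X_i,X_j)\Rightarrow\sum_k\mu_k(\xi_k^2-1)$. For $F=\widetilde W_2-p\widetilde W$, we have $\mu_k=-\omega_k(p-\omega_k)$.

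Given $X$, the edge term is a sum of independent centered variables of size $O(1/N)$, whose total variance tends to $2s_W/p^4$. Its conditional characteristic function thus converges in probability to that of $\mathcal N(0,2s_W/p^4)$. This limit is deterministic, so the two random terms converge jointly to independent limits. ∎

**Remark 3.** Both orders in Theorem 2 are attained. If $d$ is not constant and $\rho\sqrt N\to\infty$, part (a) gives the exact order $N^{-1/2}$. Comparison with Gaussian quantiles as $\nu\to0$ shows that the coefficient $\sigma_W$ cannot be reduced either. In part (b), if $\rho\sqrt N\to0$ or $d$ is constant, then $N\rho\,\mathcal E_N\to b_W>0$. In part (c), the limit has positive variance unless $W=1$ a.e., in which case it equals $-1$.

## 4 Examples

Consider first $W(x,y)=1-0.8xy$, the graphon simulated in [2]. Here $d(x)=1-0.4x$, $J_W=\frac52\log\frac53\approx1.277$, and

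$$\psi(x)=\frac1{1-0.4x}-\frac53+2\Big(\frac53-J_W\Big)x,\qquad\sigma_W\approx0.413.$$

For $\rho=1$, Theorem 3(a) shows that the signed relative error is asymptotically normal, with standard deviation about $0.32/\sqrt N$. The rate $N^{-1/4}$ suggested by the simulations in [2] is therefore not the asymptotic one.

Next, let $W(x,y)=(xy)^\alpha$ with $0<\alpha<1$. This graphon is connected, but it is not piecewise Lipschitz and $\delta_W=0$. Theorem 1 gives

$$N\rho\,R^{\rm ave}(G_N^*)\to\frac{1+\alpha}{1-\alpha},$$

however slowly $N\rho$ diverges.

Finally, let $W(x,y)=1$ if $x$ and $y$ lie in different halves of $[0,1]$, and $0$ otherwise. Then $p=1/2$, $s_W=0$, and the only $\omega_k$ is $-1/2$. For $\rho=1$, Theorem 3(c) gives $N\mathcal E_N\Rightarrow4\xi_1^2-3$. This can be checked directly. The graph is complete bipartite, with sides of sizes $N_1$ and $N_2$, and its spectrum gives

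$$\mathcal E_N=\frac{(N_1-N_2)^2-N}{N_1N_2}+\frac1N.$$

Since $(N_1-N_2)/\sqrt N$ is asymptotically standard normal, the same limit follows.

## 5 Conclusion and future work

For every graphon, the degree function determines the limit of $\rho\operatorname{tr}L^+$ as soon as $N\rho\to\infty$. For connected graphons with degree function bounded away from zero, and with $N\rho/\log N\to\infty$, the error is $O_P(N^{-1/2}+(N\rho)^{-1})$, and both orders are attained.

Theorem 1 gives no rate. It would be interesting to find the fluctuations when $1/d$ is unbounded, or when $N\rho$ grows more slowly than $\log N$. Our proofs also rely on random labels and bounded kernels, so deterministic sampling and unbounded kernels are not covered.
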